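# Limits of low-rank plus sparse decomposition with rare errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of order $n$, rank $r$ and incoherence $\mu$ is to be recovered after each element has been replaced, with probability $q$, by an arbitrary value. If all elements are observed and $\mu r\le cn/\log n$, a semidefinite program of polynomial size recovers the matrix with high probability for $q\le c\min\{1,\sqrt n/(\mu r)\}$. No joint incoherence or condition number bound is needed. The usual convex relaxation can already fail at $q$ of order $n/(\mu r)^2$. In the opposite direction, for every $\varepsilon\in(0,1/2)$ we construct matrices with $\mu r\le n^{1/2+\varepsilon}$ that polynomials of degree $n^{\gamma}$ cannot tell from zero even at $q=n^{-\gamma}$, where $\gamma=\gamma(\varepsilon)>0$. This obstacle is computational, since exhaustive search recovers the same matrices. The upper and lower exponents of $q$ do not match.

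**Keywords** Low rank plus sparse · Incoherence · Semidefinite programming · Low-degree lower bound · Nearly orthogonal vectors

**Mathematics Subject Classification** 15A83 · 68Q17 · 90C22

## 1 Introduction

Low-rank plus sparse decomposition is the task of recovering a low-rank matrix $X\in\mathbb R^{n\times n}$ from

$$Y=X+\hat S, \tag{1}$$

where $\hat S$ is a sparse matrix of errors of unknown size and location.

Petrov and Zamarashkin [1] study this task for rare errors: each element is wrong with probability $q=\beta/n$. Their analysis takes $\beta$ constant and assumes that the iterates and residuals remain incoherent. Through the density of their masks, it also needs $\mu^2r^2\log n=O(n)$, where $r$ is the rank and $\mu$ the incoherence of $X$. We ask how far $q$ and $\mu r$ can be raised.

Two kinds of guarantees are available. A fraction $c/(\mu r)$ of errors in every row and column can be removed, wherever they lie [2, 3]. A constant fraction of random errors can be removed by the convex relaxation

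$$\|Z\|_*+\lambda\|Y-Z\|_1\to\min \tag{2}$$

under an additional joint incoherence condition [4, 5]. Ordinary incoherence implies that condition only for $\mu r\lesssim\sqrt n$, up to logarithms. Beyond this range, Chen [6] showed that a constant fraction of errors is intractable under the planted clique hypothesis.

A planted clique gives no obstacle when the errors are rare. For $q=n^{-\gamma}$ and a constant $s>2/\gamma$, the errors contain no full $s\times s$ block with high probability, so a planted block is detected in polynomial time. Thus, for $\mu r\gg\sqrt n$, these results leave open the whole interval $1/(\mu r)\ll q\le n^{-\Omega(1)}$.

We narrow this interval from both sides.

- **Recovery (Theorem 4.1).** If $\mu r\le cn/\log n$ and $q\le c\min\{1,\sqrt n/(\mu r)\}$, a semidefinite program of polynomial size recovers $X$ from the whole of $Y$ with high probability.
- **Lower bound (Theorem 5.1).** For every $\varepsilon\in(0,1/2)$ there is $\gamma>0$ such that the problem with $\mu r\le n^{1/2+\varepsilon}$ and $q=n^{-\gamma}$ is hard for tests of degree $n^\gamma$, in the sense of Sect. 2.3.

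For example, at $\mu r=n^{3/4}$ the results of [2, 3] allow about $n^{1/4}$ errors per row. The relaxation (2) cannot guarantee more than about $n^{1/2}$, and Theorem 4.1 allows about $n^{3/4}$.

The recovery proof restricts a spectral bound to neighborhoods of vertices, as Alon, Krivelevich and Sudakov [7] did for cliques. The new step makes this work for every incoherent matrix. The passage from a uniqueness proof to a semidefinite program follows [8, 9]. The hard example builds on the nearly orthogonal sets of Alon and Szegedy [10] and their bipartite version due to Balla [11]. Those works exclude complete subgraphs, whereas we need to exclude all small dense subgraphs. The final computation is of the kind used for planted dense subgraphs in [12].

Section 2 collects definitions and known bounds. Section 3 treats the relaxation (2) and exhaustive search. Section 4 proves the recovery theorem, Section 5 constructs the hard example, and Section 6 describes what remains open.

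## 2 Required concepts

The letters $c,C$ denote positive absolute constants, and $n\ge3$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the spectral, Frobenius, nuclear and elementwise $\ell_1$ norms. The elementwise product is written $\circ$.

### 2.1 Incoherence and the error model

**Definition 2.1** (*Spread matrix*) Let $X=U\Sigma V^T$ be a short SVD, and put $P=UU^T$, $Q=VV^T$. The matrix $X$ is *$\tau$-spread* if $P_{ii}\le\tau$ and $Q_{jj}\le\tau$ for all $i,j$. We always take $1/n\le\tau\le1$.

With $\tau=\mu r/n$ this is the standard incoherence condition. In [1], $\mu$-incoherence means $|U_{ij}|,|V_{ij}|\le\sqrt{\mu/n}$, which is stronger. Our recovery results use the weaker condition, and our examples satisfy the stronger one.

The error set $\Lambda$ contains each position independently with probability $q$ and is independent of $X$. The matrix $\hat S$ vanishes outside $\Lambda$. Its values are arbitrary and may depend on $X$ and $\Lambda$.

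### 2.2 Known bounds

**Lemma 2.1** (Matrix Chernoff bound, [13]) *Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\mathbb EA=aI$. Then, for $s\ge a$,*

$$\mathbb P\{\lambda_{\max}(A)\ge s\}\le d\,(ea/s)^{s/L},\qquad \mathbb P\{\lambda_{\min}(A)\le a/2\}\le d\,e^{-a/(8L)}.$$

**Lemma 2.2** (Norm of a random matrix, [14, Corollary 3.12, Remark 3.13]) *Let $N$ have at most $m$ rows and at most $m$ columns. Let its elements be independent, centered, bounded by $1$, and of variance at most $q$. Then, for $s\ge0$,*

$$\mathbb P\{\|N\|_2> C\sqrt{qm}+s\}\le 2m\,e^{-s^2/C}.$$

**Lemma 2.3** (Zero patterns, [15]) *A list of $M$ real polynomials of degree at most $d$ in $N$ variables has at most $\binom{Md+N}{N}\le(Md+1)^N$ patterns of zero and nonzero values.*

**Lemma 2.4** (Frankl–Rödl, [16, Theorem 1.4]) *There is $\delta>0$ with the following property for all sufficiently large multiples $d$ of $4$. If $A,B\subset\{0,1\}^d$ and $x^Ty\ne d/4$ for all $x\in A$, $y\in B$, then $|A||B|\le4^de^{-\delta d}$.*

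### 2.3 Low-degree tests

A *test of degree $D$* is a sum of arbitrary functions, each depending on at most $D$ elements of $Y$. Every polynomial of degree $D$ is such a test. For two distributions $\mathbb P_0,\mathbb P_1$ of $Y$, put

$$\mathrm{Adv}_D=\sup_f\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\mathrm{Var}_0f}},$$

where $f$ runs over the nonconstant tests of degree $D$.

A bound $\mathrm{Adv}_D\to0$ with $D\gg\log n$ is standard evidence of computational hardness [17]. It is not a proof of hardness for all algorithms, and the prediction has exceptions in other problems [18].

## 3 Two baseline methods

### 3.1 Convex relaxation

The limit of (2) follows from an elementary comparison.

**Lemma 3.1** (Convex barrier) *Let $X$ be a $k\times k$ block of ones, padded with zeros. Let $\hat S$ be a $0/1$ matrix with $s>nk^2$ ones. Then $X$ is not a minimizer of (2) for any $\lambda\ge0$.*

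*Proof* Suppose it is. Comparison with $Z=0$ gives $k=\|X\|_*\le\lambda\|X\|_1=\lambda k^2$. Comparison with $Z=Y$ gives $\lambda s\le\|\hat S\|_*\le\sqrt{ns}$. Together these give $s\le nk^2$, a contradiction. □

Here $r=1$ and $\mu=n/k$. Taking $\hat S$ to be the indicator of $\Lambda$, we see that (2) fails with high probability once $q\ge2n/(\mu r)^2$.

### 3.2 Exhaustive search

Without a time limit there is no such barrier, even if most elements are missing. The proof counts supports in the way Karger [19] counts cuts. Zero patterns are used for uniqueness in the error-free problem in [20].

**Lemma 3.2** (Number of supports) *Fix a $\tau$-spread matrix $X$, and let $X'\ne X$ run over all $\tau$-spread matrices. Every set $\mathrm{supp}(X'-X)$ has at least $1/(12\tau)$ elements. At most $n^{C\tau s}$ of these sets have exactly $s$ elements.*

*Proof* Let $r=\mathrm{rank}\,X$. By the Cauchy–Binet formula, the weights $\det(U_{I,:})^2$, $|I|=r$, define a distribution on the row bases of $X$ with $\mathbb P\{i\in I\}=P_{ii}\le\tau$. By Carathéodory's theorem, some distribution on at most $n+1$ bases has the same marginals. Fix it, and do the same for the columns.

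Let $\Delta=\mathrm{supp}(X'-X)$, $s=|\Delta|$ and $z=\lfloor3\tau^2s\rfloor$. Draw a row basis $I$ and a column basis $J$ independently. The union of these rows and columns will be called their cross. On average the cross contains at most $2\tau s$ elements of $\Delta$, and $I\times J$ contains at most $\tau^2s$. By Markov's inequality, we can choose $I,J$ so that these numbers are at most $6\tau s$ and $z$. Choose bases $I',J'$ of $X'$ with the same two properties, and let $r'=\mathrm{rank}\,X'$.

Changing one element changes the rank by at most one. Hence

$$\mathrm{rank}\,X'_{I,J}\ge r-z,\qquad r\ge\mathrm{rank}\,X_{I',J'}\ge r'-z.$$

So a row basis $I''$ of $X'$ is obtained from $I$ by deleting at most $z$ indices and adding at most $2z$ indices of $I'$. Obtain $J''$ in the same way. Then

$$X'=X'_{:,J''}\,(X'_{I'',J''})^{-1}X'_{I'',:}, \tag{3}$$

and $X'$ differs from $X$ in at most $12\tau s$ positions of the cross of $I'',J''$. If $12\tau s<1$, then $z=0$, $I''=I$ and $J''=J$, so (3) gives $X'=X$. This proves the first claim.

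The sets $I,J,I'',J''$ and the differing positions can be chosen in $n^{O(1+\tau s)}=n^{O(\tau s)}$ ways. Fix a choice. By (3), the elements of $\det(X'_{I'',J''})(X'-X)$ are polynomials of degree at most $n+1$ in at most $12\tau s$ unknown values. Lemma 2.3 bounds the number of their zero patterns by $n^{O(\tau s)}$. □

**Theorem 3.1** (Exhaustive search) *Let $X$ be $\tau$-spread and $q<1/2$. Let a mask $\Omega$, independent of $\Lambda$, contain each position independently with probability $\rho$, where*

$$\rho(1-2q)^2\ge C\tau\log n.$$

*With probability at least $1-1/n$, for all error values, $X$ is the unique $\tau$-spread matrix with the fewest disagreements with $Y$ on $\Omega$.*

*Proof* A competitor $X'$ with $\mathrm{supp}(X'-X)=\Delta$ can do as well as $X$ only if at least half of $\Delta\cap\Omega$ lies in $\Lambda$. For a fixed $\Delta$ of size $s$, the exponential Markov inequality bounds the probability of this event by

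$$\bigl(1-\rho+2\rho\sqrt{q(1-q)}\bigr)^s\le e^{-\rho(1-2q)^2s/2}.$$

Sum over the supports counted in Lemma 3.2. For large $C$, each size $s\ge1/(12\tau)$ contributes at most $n^{-36\tau s}\le n^{-3}$, and there are at most $n^2$ sizes. □

For fixed $q<1/2$ this requires $O(\mu rn\log n)$ elements, which is the optimal order even without errors [20, 21].

## 4 Recovery beyond the convex barrier

### 4.1 Admissible decompositions

We list properties of the true decomposition that determine it uniquely. Put $\theta=1/30$, and assume $q,\tau\le\theta$ throughout this section.

For a matrix $w$, a row index $a$ and a column index $b$, define $N^{ab}(w)$ by

$$N^{ab}_{ij}=w_{aj}\,(w_{ij}-q)\,w_{ib}\qquad(i\ne a,\ j\ne b),$$

with zeros in row $a$ and column $b$. If $w$ is the adjacency matrix of a bipartite graph, this is its centered version restricted to the neighbors of $a$ and $b$.

**Definition 4.1** (*Admissible quadruple*) A quadruple $(X,P,Q,w)$ of $n\times n$ matrices, with $P,Q$ symmetric, is *admissible* for $Y$ if:

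- **(A1)** $w_{ij}^2=w_{ij}$ and $(1-w_{ij})(Y-X)_{ij}=0$ for all $i,j$, and $PX=X=XQ$;
- **(A2)** $P^2=P$, $Q^2=Q$, and $P_{ii},Q_{jj}\le\tau$ for all $i,j$;
- **(A3)** $\|P(w\circ Z)\|_F^2\le\theta^2\|Z\|_F^2$ and $\|(w\circ Z)Q\|_F^2\le\theta^2\|Z\|_F^2$ for all $Z$;
- **(A4)** $x^TN^{ab}(w)y\le\frac{\theta}{2\tau}(\|x\|_2^2+\|y\|_2^2)$ for all $a,b$ and all $x,y\in\mathbb R^n$.

**Lemma 4.1** (The true decomposition is admissible) *Let $X$ be $\tau$-spread with projectors $P,Q$, and let $w$ be the indicator of $\Lambda$. Suppose*

$$\tau\le\frac{c}{\log n},\qquad q\le c\min\Bigl\{1,\frac1{\tau\sqrt n}\Bigr\}. \tag{4}$$

*With probability at least $1-1/n$, the quadruple $(X,P,Q,w)$ is admissible for all error values.*

*Proof* Conditions (A1) and (A2) always hold.

Let $u_i^T$ be the rows of $U$. The first inequality of (A3) says that $\|\sum_iw_{ij}u_iu_i^T\|_2\le\theta^2$ for every $j$. This sum has mean $qI$ and terms of norm at most $\tau$. For small $c$, Lemma 2.1 bounds the probability of failure for one $j$ by $ne^{-\theta^2/\tau}\le n^{-4}$. The second inequality is symmetric.

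By the scalar Chernoff bound, a given row or column of $w$ has more than $m=e^2qn+4\log n$ ones with probability at most $n^{-4}$. Condition on row $a$ and column $b$, each having at most $m$ ones. The remaining elements of $w$ are still independent, so Lemma 2.2 gives

$$\|N^{ab}\|_2\le C\bigl(q\sqrt n+\sqrt{\log n}\bigr)$$

except with probability $n^{-5}$. By (4), the right side is at most $\theta/\tau$, which gives (A4). The total probability of failure is at most $5n^{-3}\le1/n$. □

### 4.2 Uniqueness

The next lemma is the main estimate. It assumes no relation between $w$ and the projectors.

**Lemma 4.2** (Matrices supported on the error set) *Let $w$ be a $0/1$ matrix satisfying (A4), and let symmetric $P,Q$ satisfy (A2). If $G=w\circ G$, then*

$$\|G\|_F^2\le4\|(I-P)G\|_F^2+4\|G(I-Q)\|_F^2.$$

*Proof* Let $P^\circ,Q^\circ$ be $P,Q$ with their diagonals set to zero, and put

$$T=\sum_{i,j}(w_{ij}-q)\,(P^\circ G)_{ij}\,(GQ^\circ)_{ij}.$$

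We bound $T$ from both sides. Expand the two products and use $G_{aj}=w_{aj}G_{aj}$, $G_{ib}=w_{ib}G_{ib}$. This gives

$$T=\sum_{a,b}\sum_{i,j}(P_{ia}G_{ib})\,N^{ab}_{ij}\,(G_{aj}Q_{bj}).$$

Apply (A4) for each pair $a,b$. Since $\sum_aP_{ia}^2=P_{ii}\le\tau$ and $\sum_bQ_{bj}^2=Q_{jj}\le\tau$,

$$T\le\frac{\theta}{2\tau}\Bigl(\sum_{a,b,i}P_{ia}^2G_{ib}^2+\sum_{a,b,j}G_{aj}^2Q_{bj}^2\Bigr)\le\theta\|G\|_F^2. \tag{5}$$

For scalars with $(1-w)g=0$ we have the identity

$$\begin{aligned}&2(w-q)(g-e)(g-f)-(1-q)g^2+e^2+f^2\\&\quad=(1-q)w(g-e-f)^2+q(1-w)(e-f)^2+\bigl(qw+(1-q)(1-w)\bigr)(e^2+f^2).\end{aligned} \tag{6}$$

Indeed, the difference of the two sides is affine in $w$, vanishes at $w=1$, and vanishes at $w=g=0$. It is therefore a multiple of $(1-w)g$. The right side of (6) is nonnegative for $w\in\{0,1\}$.

Apply (6) to the elements of $G$, $E=G-P^\circ G$ and $F=G-GQ^\circ$. Summing and using (5), we get

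$$(1-q-2\theta)\|G\|_F^2\le\|E\|_F^2+\|F\|_F^2.$$

Now $E=(I-P)G+\mathrm{diag}(P)G$, and $P_{ii}^2\le\sum_aP_{ia}^2\le\tau$. Hence $\|E\|_F^2\le2\|(I-P)G\|_F^2+2\tau\|G\|_F^2$, and similarly for $F$. The claim follows because $1-q-2\theta-4\tau\ge1/2$. □

**Lemma 4.3** (Uniqueness) *If $(X,P,Q,w)$ and $(X',P',Q',w')$ are admissible for the same $Y$, then $X=X'$.*

*Proof* Put $H=X-X'$, $G=w\circ H$ and $G'=H-G$. By (A1), $G'_{ij}=(1-w_{ij})(Y-X')_{ij}$, so $G'=w'\circ G'$. Also $(G,G')_F=0$, and therefore $\|H\|_F^2=\|G\|_F^2+\|G'\|_F^2$. Condition (A1) further gives

$$(I-P)H(I-Q')=0,\qquad(I-P')H(I-Q)=0. \tag{7}$$

Using $G=H-G'$ and the first of these equations,

$$\|G(I-Q')\|_F^2=(G,G(I-Q'))_F=(PG,H(I-Q'))_F+(G'Q',G)_F.$$

Apply $(A,B)_F\le\frac1{2\theta}\|A\|_F^2+\frac\theta2\|B\|_F^2$ to both terms. By (A3), $\|PG\|_F^2\le\theta^2\|G\|_F^2$ and $\|G'Q'\|_F^2\le\theta^2\|G'\|_F^2$. Thus

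$$\|G(I-Q')\|_F^2\le\tfrac\theta2\bigl(2\|G\|_F^2+\|G'\|_F^2+\|H\|_F^2\bigr)\le\tfrac32\theta\|H\|_F^2.$$

Transposing and exchanging primed and unprimed symbols in this computation gives the same bound for $\|(I-P')G\|_F^2$, $\|G'(I-Q)\|_F^2$ and $\|(I-P)G'\|_F^2$.

Now apply Lemma 4.2 to $(w,P',Q',G)$ and to $(w',P,Q,G')$, and add the results:

$$\|H\|_F^2\le24\,\theta\,\|H\|_F^2=\tfrac45\|H\|_F^2. \tag{8}$$

Hence $H=0$. □

### 4.3 The semidefinite program

Regard the elements of $X',P',Q',w'$ as indeterminates, with $P',Q'$ symmetric. Each inequality in Definition 4.1 says that a quadratic form with polynomial coefficients is nonnegative. The forms are $(\tau-P'_{ii})z^2$ and $(\tau-Q'_{jj})z^2$, the forms in $Z$ from (A3), and the forms in $(x,y)$ from (A4). Their coefficients have degrees at most $1$, $4$ and $3$, respectively.

**Algorithm 1** (input $Y,q,\tau$) Find a linear functional $\mathbb L$ on the polynomials of degree at most $6$ such that:

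1. $\mathbb L(1)=1$, and $\mathbb L(g^2)\ge0$ whenever $\deg g\le3$;
2. $\mathbb L(fg)=0$ for every equation $f=0$ in (A1), (A2) and every $g$ with $\deg f+\deg g\le6$;
3. $\mathbb L$ is nonnegative on each of the forms above whenever polynomials of degree at most $1$ are substituted for $z$ and for the elements of $Z,x,y$.

Return the matrix with elements $\mathbb L(X'_{ij})$.

These conditions are linear equations and linear matrix inequalities in the values of $\mathbb L$ on monomials. They form a semidefinite program of size $n^{O(1)}$.

**Theorem 4.1** (Recovery) *Let $X$ be $\tau$-spread with $\tau=\mu r/n$, and let all elements of $Y$ be given. Suppose*

$$\mu r\le\frac{cn}{\log n},\qquad q\le c\min\Bigl\{1,\frac{\sqrt n}{\mu r}\Bigr\}.$$

*With probability at least $1-1/n$, for all error values, the program of Algorithm 1 is feasible and every feasible $\mathbb L$ returns $X$.*

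*Proof* The assumptions are those of (4). On the event of Lemma 4.1, evaluation at the true quadruple $(X,P,Q,w)$ is feasible.

Let $\mathbb L$ be any feasible functional. Read the proof of Lemma 4.3, including both applications of Lemma 4.2, with the true quadruple as constants and the primed quadruple as indeterminates. Then $H,G,G'$ have degree at most $1$. Every equality used is a polynomial identity modulo the equations of (A1), (A2), with all terms of degree at most $6$. So $\mathbb L$ preserves it by condition 2.

The inequalities used are of four kinds.

- *Conditions (A2)–(A4) for the true quadruple.* These are numerical positive semidefinite forms evaluated at polynomials of degree at most $2$. They are sums of squares, and condition 1 applies.
- *Conditions (A2)–(A4) for the primed quadruple.* The arguments are $z=G_{ij}$, $Z=G'$, $x_i=P_{ia}G'_{ib}$ and $y_j=G'_{aj}Q_{bj}$. All have degree at most $1$, and condition 3 applies.
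- *Nonnegativity of the right side of (6).* For $w$ it is a sum of squares. For $w'$, the polynomials $g,e,f$ have degree at most $1$. Modulo $w'^2=w'$ we have $w'h^2=(w'h)^2$ and $(1-w')h^2=((1-w')h)^2$, so it is again a sum of squares.
- *Dropping squares of polynomials of degree at most $2$.* This covers the bound on $(A,B)_F$, the bound $\|A+B\|_F^2\le2\|A\|_F^2+2\|B\|_F^2$, and the step $P_{ii}^2\le\sum_aP_{ia}^2$ multiplied by $G_{ij}^2$. It also covers $\|H(I-Q')\|_F^2=\|H\|_F^2-\|HQ'\|_F^2\le\|H\|_F^2$ and its analogues.

Hence (8) holds under $\mathbb L$, and $\mathbb L(\|H\|_F^2)\le0$. Condition 1 implies $(\mathbb LH_{ij})^2\le\mathbb L(H_{ij}^2)$. Therefore $\mathbb L(X'_{ij})=X_{ij}$ for all $i,j$. □

The argument tolerates inexact solutions. If $B\ge1$ bounds the elements of $X$ and $Y$, all multipliers in it have coefficients at most $(nB)^{O(1)}$. Violating each constraint by a small $\eta$ thus changes the output by at most $(nB)^{O(1)}\sqrt\eta$. For rational data and known $B$, one may bound $|\mathbb L|$ on monomials by $B^6$. The ellipsoid method then finds such a solution in time polynomial in the input length and $\log(1/\eta)$.

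## 5 A hard example with rare errors

A block of ones can be exposed by passing to the common neighbors of more and more vertices. One might hope that the same idea extends Theorem 4.1 to every $q=n^{-\gamma}$. The obstacle is a low-rank matrix whose support has no small dense part.

### 5.1 Low-rank matrices with locally sparse support

We view a set of positions as a bipartite graph on the rows and columns.

**Lemma 5.1** (Locally sparse support) *For every $\alpha\in(0,1)$ there is an integer $t$ such that, for all sufficiently large $k$, some nonzero $M\in\mathbb Z^{k\times k}$ has the following properties.*

1. *$M$ has rank at most $k^\alpha$ and is $k^{\alpha-1}$-spread.*
2. *The elements of $M$ take $k^{o(1)}$ distinct values.*
3. *Every subgraph of $\mathrm{supp}\,M$ with $v\le k^{1/t}$ vertices has at most $tv$ edges.*

*Proof* Take $\delta$ from Lemma 2.4. Fix a large multiple $d$ of $4$ with $6\log(d+1)/(\delta d)\le\alpha/2$, and put

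$$m=\Bigl\lceil\frac{6\log k}{\delta d}\Bigr\rceil,\qquad R=(d+1)^m,\qquad t=2^d+1.$$

Then $e^{-\delta dm}\le k^{-6}$, and $2^m\le R\le k^\alpha/2$ for large $k$.

Let $\pi$ be the uniform measure on $\mathcal W=(\{0,1\}^d)^m$. Draw $x_1,\dots,x_k,y_1,\dots,y_k$ independently from $\pi$, and define

$$M_{ij}=\prod_{l=1}^m\bigl((x_i^{l})^Ty_j^{l}-d/4\bigr).$$

We show that each property holds with probability tending to one.

*Nonvanishing and values.* For large $d$, each factor is nonzero with probability at least $1/2$. The diagonal elements are independent, so $\mathbb P\{M=0\}\le\exp(-k2^{-m})\to0$. Each factor takes at most $d+1$ values, so the product takes at most $(m+1)^{d+1}=k^{o(1)}$ values.

*Rank and spread.* Each factor is affine in $x_i^l$. Let

$$\phi(x)=\bigotimes_{l=1}^m(1,\,2x^l_1-1,\dots,2x^l_d-1)\in\{\pm1\}^R,$$

and let $\Phi$ have rows $\phi(x_i)^T$. The column space of $M$ lies in that of $\Phi$, so $\mathrm{rank}\,M\le R$. Since $\mathbb E\phi\phi^T=I$, Lemma 2.1 gives $\Phi^T\Phi\succeq\frac k2I$ except with probability $Re^{-k/(8R)}\to0$. The projector onto the column space of $\Phi$ then has diagonal at most $2R/k\le k^{\alpha-1}$. The same bound holds for the projector onto any of its subspaces. The row space is treated in the same way.

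*Local sparsity.* A *box* is a set $B_1\times\dots\times B_m\subset\mathcal W$. There are at most $2^{2^dm}\le k^{t-1}$ boxes. A fixed box of measure at most $k^{-2}$ contains $y_j$ for $t$ distinct indices $j$ with probability at most $k^tk^{-2t}$. So, except with probability $1/k$, no such box does. Fix $y_1,\dots,y_k$ with this property.

Take any $t$ distinct columns, and let $B=\prod_l B_l$ be the smallest box containing their points $y_j$. Then $\pi(B)>k^{-2}$. The points $x$ that give a nonzero element in all $t$ columns form a box $A=\prod_lA_l$. No pair in $A_l\times B_l$ has scalar product $d/4$. Lemma 2.4, applied for each $l$, gives $\pi(A)\pi(B)\le e^{-\delta dm}\le k^{-6}$. Hence

$$\pi(A)\le k^{-4}. \tag{9}$$

Call a set of $s$ rows and $s$ columns *bad* if each of these rows has at least $t$ nonzero elements in these columns. The points $x_i$ are independent. By (9), a bad set with a given $s\le k^{1/t}$ exists with probability at most

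$$k^{2s}(s^tk^{-4})^s\le k^{-s}.$$

The sum over $s\ge1$ tends to zero. The same argument applies to $M^T$.

Suppose a subgraph with at most $k^{1/t}$ vertices has all degrees at least $t$. Its smaller side, together with equally many vertices of its larger side, is a bad set for $M$ or $M^T$. So, with probability tending to one, every nonempty subgraph of this size has a vertex of degree less than $t$. Removing such vertices one at a time proves property 3. □

### 5.2 The lower bound

**Theorem 5.1** (Low-degree lower bound) *For every $\varepsilon\in(0,1/2)$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$ and all $q\in[n^{-\gamma},1/2]$. There are two distributions $\mathbb P_0,\mathbb P_1$ of instances (1), both with error probability $q$, such that:*

- *under $\mathbb P_0$, $X=0$;*
- *under $\mathbb P_1$, $X$ is nonzero and $\mu$-incoherent in the sense of [1], with $\mu r\le n^{1/2+\varepsilon}$;*
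- *$\mathrm{Adv}_D\le2n^{-\varepsilon/2}$ for every $D\le n^\gamma$.*

*Proof* Take $M$ and $t$ from Lemma 5.1 with $\alpha=\varepsilon/2$ and $k=\lfloor n^{(1-\varepsilon)/2}\rfloor$. Put $\gamma=\varepsilon/(8t)$, and let $\mathcal V$ be the set of nonzero values of $M$.

Under $\mathbb P_1$, place $M$ in a zero $n\times n$ matrix by independent uniformly random injections of its rows and columns. This defines $X$. Since $U_{ij}^2\le P_{ii}\le k^{\alpha-1}$, and likewise for $V$, we may take $\mu=nk^{\alpha-1}$. For large $n$,

$$\mu r\le nk^{\varepsilon-1}\le n^{1/2+\varepsilon}.$$

The errors act in the same way under both distributions. At each position of $\Lambda$, a nonzero element is replaced by zero, and a zero is replaced by an independent uniform element of $\mathcal V$. Thus $\mathrm{supp}\,\hat S=\Lambda$.

Under $\mathbb P_0$ the elements of $Y$ are independent. Let $1+\ell_u$ be the density of an element $Y_e$ given $X_e=u$, relative to its law under $\mathbb P_0$. Then $\ell_0=0$ and $\mathbb E_0\ell_u=0$. The density is at most $|\mathcal V|/q$, so $\mathbb E_0\ell_u^2\le|\mathcal V|/q$. The likelihood ratio of $Y$ is

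$$\mathbb E_X\prod_e\bigl(1+\ell_{X_e}(Y_e)\bigr)=\sum_FL_F,\qquad L_F=\mathbb E_X\prod_{e\in F}\ell_{X_e}(Y_e),$$

where $F$ runs over all sets of positions.

In $L^2(\mathbb P_0)$, the function $L_F$ is orthogonal to every function that is independent of some position of $F$. So the $L_F$ are mutually orthogonal, and those with $|F|>D$ are orthogonal to all tests of degree $D$. The Cauchy–Schwarz and triangle inequalities give

$$\mathrm{Adv}_D^2\le\sum_{1\le|F|\le D}\mathbb E_0L_F^2\le\sum_{1\le|F|\le D}\mathbb P_1\{F\subset\mathrm{supp}\,X\}^2\Bigl(\frac{|\mathcal V|}q\Bigr)^{|F|}. \tag{10}$$

Let $F$ meet $v$ rows and columns in total. Then $2\le v\le2D\le k^{1/t}$ for large $n$. If $|F|>tv$, the probability in (10) is zero by property 3. Otherwise it is at most $(k/n)^v$. At most $(2n)^vv^{2tv}$ sets have $v$ vertices and at most $tv$ edges. Therefore

$$\mathrm{Adv}_D^2\le\sum_{v\ge2}\Bigl[\frac{2k^2}n\Bigl(\frac{4D^2|\mathcal V|}q\Bigr)^t\Bigr]^v.$$

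The bracket is at most $n^{-\varepsilon+3t\gamma+o(1)}\le n^{-\varepsilon/2}$. Hence $\mathrm{Adv}_D^2\le2n^{-\varepsilon}$ for large $n$. □

Any method that recovers $X$ distinguishes $\mathbb P_0$ from $\mathbb P_1$ by checking whether its output is zero. For $q\le1/4$, the search of Theorem 3.1 does so with high probability, with $\rho=1$ and $\tau=k^{\alpha-1}$. Thus $Y$ determines $X$, although no test of degree $n^\gamma$ detects it.

## 6 Discussion

Let $\mu r=n^{1/2+\varepsilon}$ with fixed $\varepsilon\in(0,1/2)$, and let all elements be observed. Table 1 summarizes the results, up to constant factors.

**Table 1** Error probabilities at $\mu r=n^{1/2+\varepsilon}$

| Error probability | Conclusion |
|---|---|
| $q\lesssim n^{-1/2-\varepsilon}$ | Recovery by earlier methods [2, 3] |
| $q\gtrsim n^{-2\varepsilon}$ | The relaxation (2) can fail (Lemma 3.1) |
| $q\lesssim n^{-\varepsilon}$ | Recovery by Algorithm 1 (Theorem 4.1) |
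| $n^{-\gamma(\varepsilon)}\le q\le 1/2$ | Low-degree tests can fail (Theorem 5.1) |
| fixed $q<1/2$ | Recovery by exhaustive search (Theorem 3.1) |

The constant number of errors per row in [1] can therefore be raised to a constant fraction for $\mu r\le\sqrt n$, and to at least order $\sqrt n$ for all $\mu r\le cn/\log n$. Once $\mu r$ exceeds $\sqrt n$ by a power of $n$, low-degree tests require the error probability to fall by a power of $n$.

The exact power remains undetermined. Our construction gives only $\gamma(\varepsilon)=\exp(-O(\varepsilon^{-1}\log\varepsilon^{-1}))$, which is far below $\varepsilon$. Any reduction of $t$ in Lemma 5.1 would improve it directly. Algorithm 1 is also too large for practical use and is analyzed only with all elements observed. It is open whether an iterative method on sparse masks, such as those of [1], can pass the barrier of Lemma 3.1.
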